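\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm,times}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{assu}{Assumption}[section]
\numberwithin{equation}{section}

\newcommand{\mR}{\mathbb{R}}
\newcommand{\mZ}{\mathbb{Z}}
\newcommand{\mN}{\mathbb{N}}
\newcommand{\mC}{\mathbb{C}}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
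\newcommand{\bW}{\mathbf{W}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bal}{\boldsymbol{\alpha}}
\newcommand{\bPsi}{\boldsymbol{\Psi}}
\newcommand{\bGam}{\boldsymbol{\Gamma}}
\newcommand{\bSig}{\boldsymbol{\Sigma}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\FA}{F^{\mathcal{A}}}
\newcommand{\ic}{\mathbf{i}}
\newcommand{\ind}[1]{\mathbb{I}_{\{#1\}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{A short proof of the spectral limit for linear time series\\ in moderately high dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This article gives a short proof of a theorem of Wang, Aue and Paul on $p$-dimensional linear processes observed at $n$ time points, where $p\to\infty$ and $p/n\to0$. The theorem identifies the almost sure limit of the eigenvalue distribution of the symmetrized sample autocovariance matrices, after centering and rescaling. The proof rests on one estimate: deleting an innovation vector changes the resolvent by $O(\sqrt{p/n})$ in trace norm. This yields both the concentration of the Stieltjes transform and the equation for its limit. Real and complex innovations with four moments, and processes of finite and infinite order, are treated at once, with no truncation, Gaussian comparison or computation of moments. Absolute summability of the coefficients turns out to be enough.
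\end{abstract}

\section{Introduction}
\label{sec:intro}

The subject of this article is the limiting spectral distribution (LSD) of $\bC_\tau=\sqrt{n/p}\,(\bS_\tau-\mE[\bS_\tau])$, where $\bS_\tau$ is the symmetrized lag-$\tau$ sample autocovariance matrix of a $p$-dimensional linear process and the dimension is large, but small relative to the sample size $n$. For data with i.i.d.\ entries and $\tau=0$, the LSD is the semicircle law \citep{BY}. Separable covariance structures were treated by \citet{WP}. For linear processes with Hermitian and simultaneously diagonalizable coefficients, the LSD was determined at every lag by \citet{WAP}, referred to as WAP below. Their result is the counterpart of that of \citet{LAP}, in which $p/n$ has a positive limit.

The proof in WAP has three stages. Gaussian moving averages of finite order are handled first, by a circulant approximation and a Fourier transform that produce a matrix with independent entries, whose rows are then removed one at a time. Processes of infinite order are reached through moving averages of order $p^{1/4}$. General innovations are reached through a truncation of the entries and a third-order Lindeberg replacement. Tightness and equicontinuity need arguments of their own. A second route is due to \citet{BB15,BB19}, who use the method of moments and free probability. It covers polynomials in several autocovariance matrices, which are not considered here. In return, limiting moments of all orders have to be evaluated, and the Stieltjes transform has to be recovered from them.

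The contribution of this article is a direct proof of the main result of WAP (their Theorems 2.1 and 2.2) that needs none of these steps. The terms of $\bC_\tau$ that contain a given innovation vector add up to a matrix of trace norm $O(\sqrt{p/n})$, whatever the order of the process. The resolvent is therefore nearly independent of any two innovation vectors, and one application of the resolvent identity leads to a closed equation. Beyond textbook facts on martingales and Stieltjes transforms, only the variance of a quadratic form is used. Several hypotheses of WAP become unnecessary along the way.

The individual tools are classical. Deleting a sample vector and replacing quadratic forms by traces goes back to \citet{MP}; see \citet{BZ} and, for a particularly short version, \citet{Yaskov}. The same device was applied to lagged matrices of independent vectors by \citet{Jin}. All of these works have $p/n\to c>0$. Expanding the expected product of a random matrix and its resolvent is the method of \citet{KKP}. It was carried out entry by entry for independent data with $p/n\to0$ by \citet{Bao}, and the computation below may be read as a first-order version of it in which whole vectors take the place of entries. The analogy between this regime and the free central limit theorem underlies the recent moment proof of \citet{Diaconu}, again for independent entries. The martingale decomposition used for concentration is standard \citep{BS}, and the contraction estimate for large $\Im(z)$ is the one by which WAP obtain uniqueness.

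Section \ref{sec:main} states the result and explains the idea, and Section \ref{sec:examples} contains two examples. The proof is in Section \ref{sec:proof}. Three standard lemmas and the proof of a corollary are placed in the Appendix.

\section{Main results}
\label{sec:main}

\subsection{Assumptions}

Consider the $p$-dimensional linear process
\begin{equation}\label{eq:process}
X_t=\sum_{\ell=0}^\infty \bA_\ell Z_{t-\ell},\qquad t\in\mZ.
\end{equation}
All limits are taken as
\begin{equation}\label{eq:regime}
p\to\infty,\qquad n=n(p),\qquad p/n\to0.
\end{equation}
Thus sequences are indexed by $p$, as they are in the Borel--Cantelli arguments of WAP. No relation between the innovations for different values of $p$ is required.

\begin{assu}\label{assu:Z}
The entries $Z_{jt}$ of the vectors $Z_t$ are independent real or complex random variables with $\mE[Z_{jt}]=0$, $\mE[|Z_{jt}|^2]=1$ and $\mE[|Z_{jt}|^4]\le\mu_4$ for a constant $\mu_4$.
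\end{assu}

\begin{assu}\label{assu:A}
There are continuous functions $f_\ell\colon\mR^{m_0}\to\mR$, $\ell\in\mN_0$, not depending on $p$, such that
\begin{itemize}
\item[{\bf C1}] $\bA_\ell=\bU\diag(f_\ell(\bal_1),\ldots,f_\ell(\bal_p))\bU^*$ for all $\ell$, where the unitary matrix $\bU$ and the points $\bal_j\in\mR^{m_0}$ are nonrandom and may depend on $p$;
\item[{\bf C2}] the empirical distribution $\FA_p$ of $\bal_1,\ldots,\bal_p$ converges weakly to a distribution $\FA$;
\item[{\bf C3}] $\|f_\ell\|_\infty\le\bar a_\ell$ for constants with $L:=\sum_{\ell=0}^\infty\bar a_\ell<\infty$.
\end{itemize}
\end{assu}

Both assumptions follow from those of WAP. These authors require in addition that the $Z_{jt}$ be identically distributed, that complex entries have independent real and imaginary parts of equal variance, and that $\bA_0=\bI$. For processes of infinite order they also require $\sum_\ell\ell^4\bar a_\ell<\infty$ and Lipschitz bounds on the $f_\ell$.

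\subsection{Result for linear processes}

For a fixed lag $\tau\in\mN_0$, let
\[
\bS_\tau=\frac1{2(n-\tau)}\sum_{t=\tau+1}^n\big(X_tX_{t-\tau}^*+X_{t-\tau}X_t^*\big),
\qquad \bSig_\tau=\mE[\bS_\tau],
\qquad \bC_\tau=\sqrt{\frac np}\,(\bS_\tau-\bSig_\tau),
\]
and let $\hat F_\tau$ be the empirical distribution of the eigenvalues of $\bC_\tau$. The Stieltjes transform of a finite measure $\mu$ on $\mR$ is $s_\mu(z)=\int(\lambda-z)^{-1}d\mu(\lambda)$, for $z$ in the open upper half plane $\mC^+$. For $\ba,\bb\in\mR^{m_0}$, set
\begin{equation}\label{eq:kernel}
\psi(\ba,\theta)=\bigg|\sum_{\ell=0}^\infty f_\ell(\ba)e^{\ic\ell\theta}\bigg|^2,
\qquad
\cR_\tau(\ba,\bb)=\frac1{2\pi}\int_0^{2\pi}\cos^2(\tau\theta)\psi(\ba,\theta)\psi(\bb,\theta)\,d\theta.
\end{equation}
By {\bf C3}, these functions are continuous, with $0\le\psi\le L^2$ and $0\le\cR_\tau\le L^4$.

\begin{thm}\label{thm:main}
Under Assumptions \ref{assu:Z} and \ref{assu:A} and in the regime \eqref{eq:regime}, $\hat F_\tau$ converges weakly, with probability one, to the nonrandom probability distribution $F_\tau$ with Stieltjes transform
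\begin{equation}\label{eq:s}
s_\tau(z)=-\int\frac{d\FA(\bb)}{z+\beta_\tau(z,\bb)},\qquad z\in\mC^+,
\end{equation}
where
\begin{equation}\label{eq:beta}
\beta_\tau(z,\ba)=-\int\frac{\cR_\tau(\ba,\bb)\,d\FA(\bb)}{z+\beta_\tau(z,\bb)},\qquad z\in\mC^+,\ \ba\in\mR^{m_0}.
\end{equation}
Equation \eqref{eq:beta} has exactly one solution such that, for every $\ba\in\supp(\FA)$, the function $\beta_\tau(\cdot,\ba)$ is the Stieltjes transform of a measure on $\mR$ of total mass $\int\cR_\tau(\ba,\bb)\,d\FA(\bb)$.
\end{thm}

\begin{rem}
Theorem \ref{thm:main} contains Theorems 2.1 and 2.2 of WAP. Since $f_0$ is arbitrary, each $f_\ell$ may be multiplied by $\sqrt{g_B}$, where $g_B\ge0$ is bounded and continuous. This gives, for such $g_B$, their Theorem 2.3 on the process $\bB^{1/2}X_t$ with $\bB=\bU\diag(g_B(\bal_j))\bU^*$. Measurability of $g_B$, which is all that is asked there, does not suffice: if $\bal_j=j/p$ and $g_B$ equals $1$ on the rationals and $2$ elsewhere, then $\bB=\bI$, while the limiting equations describe $\bB=2\bI$.
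\end{rem}

\subsection{Intuition for independent observations}
\label{sec:intuition}

The following sketch is only meant as a guide. Let $X_t=Z_t$ and $\tau=0$. Then $\bC_0=\delta\sum_{t=1}^n(\xi_t\xi_t^*-p^{-1}\bI)$, where $\delta=\sqrt{p/n}$ is small and $\xi_t=Z_t/\sqrt p$ is nearly a unit vector. Let $\bG=(\bC_0-z\bI)^{-1}$, let $\bG_t$ be the same matrix with $Z_t$ set to zero, and let $s=p^{-1}\mE[\Tr\bG]$. The $t$th summand of $\bC_0$ is centered and independent of $\bG_t$, and $\bG-\bG_t=-\delta\bG_t\xi_t\xi_t^*\bG$. Hence
\[
1+zs=\frac1p\mE[\Tr(\bC_0\bG)]
\approx\frac\delta p\sum_{t=1}^n\mE\big[\xi_t^*(\bG-\bG_t)\xi_t\big]
=-\frac1n\sum_{t=1}^n\mE\big[(\xi_t^*\bG_t\xi_t)(\xi_t^*\bG\xi_t)\big]\approx-s^2,
\]
the last step because $\bG$ is within $O(\delta)$ of $\bG_t$. This is the equation of the semicircle law. The computation uses that the perturbation is small, and not that it has rank one. For this reason it extends to the process \eqref{eq:process}, where one innovation can enter every observation.

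\subsection{Approximately commuting coefficients}

Condition {\bf C1} plays no part in the probabilistic half of the proof, so it need only hold approximately. Write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_*$ for the trace norm, that is, the sum of the singular values.

\begin{cor}\label{cor:approx}
Let Assumptions \ref{assu:Z} and \ref{assu:A} hold. Let $\bB_\ell$ be nonrandom $p\times p$ matrices with $\|\bB_\ell\|\le\bar b_\ell$ for a fixed summable sequence $(\bar b_\ell)$, and suppose that $p^{-1}\|\bB_\ell-\bA_\ell\|_*\to0$ for each $\ell$. Then the conclusion of Theorem \ref{thm:main} holds for the process $X_t=\sum_{\ell\ge0}\bB_\ell Z_{t-\ell}$.
\end{cor}

This includes both the rank version and the norm version of Corollary 2.1 in WAP. The proof is in Appendix \ref{app:cor}.

\section{Examples}
\label{sec:examples}

\begin{exa}
Let $\bA_\ell=\gamma_\ell\bI$ with real, absolutely summable $\gamma_\ell$. Then $\cR_\tau$ is a constant, $\beta_\tau=\cR_\tau s_\tau$, and $F_\tau$ is the semicircle law with variance $\cR_\tau$. Slowly decaying coefficients such as $\gamma_\ell=(\ell+1)^{-2}$, which WAP exclude, are admissible.
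\end{exa}

\begin{exa}
Let $\bB_\ell=[b_{\ell,i-j}]_{i,j=1}^p$ be real symmetric Toeplitz matrices with $\sum_{\ell,h}|b_{\ell,h}|<\infty$. Put $\bA_\ell=\sum_{h\in\mZ}b_{\ell,h}\boldsymbol\Pi^h$, where $\boldsymbol\Pi$ is the cyclic shift. Then Assumption \ref{assu:A} holds with $f_\ell(a)=\sum_hb_{\ell,h}\cos(ha)$ and $\bal_j=2\pi j/p$, and $p^{-1}\|\bB_\ell-\bA_\ell\|_*\le\sum_h|b_{\ell,h}|\min\{|h|/p,1\}\to0$. Corollary \ref{cor:approx} applies, without the polynomial bound on $n$ that WAP impose in the Toeplitz case.
\end{exa}

\section{Proof of Theorem \ref{thm:main}}
\label{sec:proof}

Fix $z\in\mC^+$ and put
\[
v=\Im(z),\qquad \bG=(\bC_\tau-z\bI)^{-1},\qquad \bM=\mE[\bG],\qquad \tr=p^{-1}\Tr .
\]
The resolvent at $z$ of any Hermitian matrix has norm at most $1/v$. Let further
\[
\xi_t=\frac{Z_t}{\sqrt p},\qquad N=n-\tau,\qquad \delta=\frac{\sqrt{np}}N,\qquad \epsilon=\delta+\frac1{\sqrt p}.
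\]
Then $\epsilon\to0$ and $N\delta^2/p=n/N\to1$. It is assumed that $p$ is so large that $\epsilon\le1$ and $N\delta^2/p\le2$. The letter $K$ and the symbol $O(\cdot)$ refer to constants that depend only on $\mu_4$, $L$ and $v$. Before Section \ref{sec:limit}, the only property of the coefficients that is used is $\|\bA_\ell\|\le\bar a_\ell$.

\subsection{Deleting innovations}

The first task is to write $\bC_\tau$ in terms of the innovations. To each $k=(\ell,m,\sigma)\in\mN_0\times\mN_0\times\{0,1\}$ attach
\[
\bP_k=\tfrac12\bA_\ell,\qquad \bQ_k=\bA_m^*,\qquad \ell_k=\ell+\sigma\tau,\qquad m_k=m+(1-\sigma)\tau,\qquad c_k=\tfrac12\bar a_\ell\bar a_m,
\]
so that $\|\bP_k\|\|\bQ_k\|\le c_k$ and $\sum_kc_k=L^2$. In every sum over pairs $(t,k)$, the time $t$ runs through $\tau+1,\ldots,n$, and
\[
s=t-\ell_k,\qquad r=t-m_k.
\]
The times $s',r'$ belong to $(t',k')$ in the same way. Substituting \eqref{eq:process} into $\bS_\tau$ gives
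\begin{equation}\label{eq:expansion}
\bC_\tau=\delta\sum_{t,k}\bP_k\big(\xi_s\xi_r^*-p^{-1}\ind{r=s}\bI\big)\bQ_k .
\end{equation}
Since $\sum_kc_k<\infty$ and fourth moments are bounded, this series and those derived from it below converge absolutely and may be integrated term by term.

For a finite set $J\subset\mZ$, let $\bG_J$ be the resolvent obtained when the $Z_u$, $u\in J$, are replaced by zero in $\bS_\tau$, with $\bSig_\tau$ left unchanged. It is the resolvent of a Hermitian matrix, it is independent of $(Z_u\colon u\in J)$, and $\bG_\emptyset=\bG$. Let $\cI_J$ be the set of pairs $(t,k)$ with $s\in J$ or $r\in J$. A subscript $\{u\}$ is abbreviated to $u$. The resolvent identity reads
\begin{equation}\label{eq:resolvent}
\bG-\bG_J=-\delta\sum_{(t,k)\in\cI_J}\bG_J\bP_k\xi_s\xi_r^*\bQ_k\bG .
\end{equation}
Each $k$ occurs in at most $2|J|$ pairs of $\cI_J$, and each pair lies in at most two of the sets $\cI_u$. The weights $w_J=\sum_{(t,k)\in\cI_J}c_k$ therefore satisfy
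\begin{equation}\label{eq:weights}
w_J\le2L^2|J|,\qquad \sum_{u\in\mZ}w_u^2\le2L^2\sum_{u\in\mZ}w_u\le4L^4N .
\end{equation}

\begin{lemma}\label{lem:delete}
There are random variables $\eta_J\ge0$ such that
\[
\|\bG-\bG_J\|_*\le\frac{\delta}{v^2}(w_J+\eta_J)\qquad\mbox{and}\qquad\|\eta_J\|_{L^2}\le\frac{Kw_J}{\sqrt p}.
\]
In particular, $\mE[\|\bG-\bG_J\|_*^2]\le K\delta^2$ whenever $|J|\le2$.
\end{lemma}

\begin{proof}
Put $\rho_u=\big|\|\xi_u\|^2-1\big|$. The inequality $2xy\le x^2+y^2$ and Lemma \ref{lem:quad} with $\bD=\bI$ give, for all integers $r,s,u$,
\begin{equation}\label{eq:rho}
\|\xi_r\|\|\xi_s\|\le1+\rho_r+\rho_s,\qquad\|\rho_u\|_{L^2}\le K/\sqrt p .
\end{equation}
Since $\|\xi_s\xi_r^*\|_*=\|\xi_r\|\|\xi_s\|$, the claim follows from \eqref{eq:resolvent} with $\eta_J=\sum_{(t,k)\in\cI_J}c_k(\rho_r+\rho_s)$.
\end{proof}

\subsection{Concentration of the random part}

\begin{lemma}\label{lem:conc}
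Let $\bH$ be nonrandom with $\|\bH\|\le1$, and let $\phi=\tr(\bH\bG)$. Then $\|\phi-\mE[\phi]\|_{L^2}\le K/\sqrt p$, and $\phi-\mE[\phi]\to0$ almost surely.
\end{lemma}

\begin{proof}
Let $\phi_u=\tr(\bH\bG_u)$. By Lemma \ref{lem:delete}, $|\phi-\phi_u|\le K\delta(w_u+\eta_u)/p$. Dividing $\phi-\phi_u$ in the proportion $w_u:\eta_u$ gives $\phi-\phi_u=y_u+y_u'$ with
\[
|y_u|\le\kappa_u,\qquad\|y_u'\|_{L^2}\le\kappa_u/\sqrt p,\qquad\mbox{where }\kappa_u=K\delta w_u/p .
\]
By \eqref{eq:weights}, $\sum_u\kappa_u^2\le KN\delta^2/p^2\le K/p$.

Let $\mE_u$ denote conditional expectation given $(Z_t\colon t\ge u)$. Then $\mE_{n+1}\phi=\mE[\phi]$, and $\mE_u\phi\to\phi$ in $L^2$ as $u\to-\infty$. Also $(\mE_u-\mE_{u+1})\phi_u=0$, because $\phi_u$ does not involve $Z_u$. Hence
\[
\phi-\mE[\phi]=\sum_{u\le n}(\mE_u-\mE_{u+1})y_u+\sum_{u\le n}(\mE_u-\mE_{u+1})y_u'=:Y+Y' .
\]
Both series consist of martingale differences, in the order $u=n,n-1,\ldots$. By orthogonality, $\mE[|Y|^2]\le K/p$ and $\mE[|Y'|^2]\le K/p^2$, which proves the first claim. The differences in $Y$ are bounded by $2\kappa_u$. Lemma \ref{lem:azuma} applied to $Y$ and Chebyshev's inequality applied to $Y'$ give, for $x>0$,
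\[
\mP\big(|\phi-\mE[\phi]|>2x\big)\le4e^{-px^2/K}+\frac K{p^2x^2}.
\]
This is summable in $p$, and the Borel--Cantelli lemma proves the second claim.
\end{proof}

The next lemma says that, inside a bilinear form, the resolvent can be treated as if it were nonrandom.

\begin{lemma}\label{lem:forms}
For all integers $r,s$, all $J$ with $|J|\le1$ and all nonrandom matrices $\bD,\bD'$,
\[
\big\|\xi_r^*\bD\bG_J\bD'\xi_s-\ind{r=s}\tr(\bD\bM\bD')\big\|_{L^2}\le K\epsilon\|\bD\|\|\bD'\| .
\]
\end{lemma}

\begin{proof}
Assume that $\|\bD\|=\|\bD'\|=1$, and let $\tilde\bG=\bG_{\{r,s\}}$. The difference to be estimated is the sum of
\[
\xi_r^*\bD(\bG_J-\tilde\bG)\bD'\xi_s,\qquad
\xi_r^*\bD\tilde\bG\bD'\xi_s-\ind{r=s}\tr(\bD\tilde\bG\bD'),\qquad
\ind{r=s}\tr\big(\bD(\tilde\bG-\bM)\bD'\big).
\]
By \eqref{eq:rho} and $\|\bG_J-\tilde\bG\|\le2/v$, the first term has modulus at most $\|\bG_J-\tilde\bG\|+2(\rho_r+\rho_s)/v$. This is $O(\epsilon)$ in $L^2$ by Lemma \ref{lem:delete} and \eqref{eq:rho}. The second term is $O(p^{-1/2})$ in $L^2$ by Lemma \ref{lem:quad}, applied conditionally on $\tilde\bG$. In the third, write $\tilde\bG-\bM=(\tilde\bG-\bG)+(\bG-\bM)$ and use Lemmas \ref{lem:delete} and \ref{lem:conc}.
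\end{proof}

\subsection{Deterministic equation}

Define
\[
\bA(\theta)=\sum_{\ell=0}^\infty\bA_\ell e^{\ic\ell\theta},\qquad
\bPsi(\theta)=\bA(\theta)\bA(\theta)^*,\qquad
\bW=\frac1{2\pi}\int_0^{2\pi}\cos^2(\tau\theta)\tr\big(\bPsi(\theta)\bM\big)\bPsi(\theta)\,d\theta .
\]

\begin{lemma}\label{lem:equation}
Uniformly over nonrandom $\bH$ with $\|\bH\|\le1$,
\begin{equation}\label{eq:matrix}
\tr\big(\bH[\bI+(z\bI+\bW)\bM]\big)\to0 .
\end{equation}
\end{lemma}

\begin{proof}
Since $\bI+z\bG=\bC_\tau\bG$, it has to be shown that $E:=\mE[\tr(\bH\bC_\tau\bG)]=-\tr(\bH\bW\bM)+o(1)$. All error bounds below are uniform in $\bH$.

{\em Step 1:} Insert \eqref{eq:expansion} into $E$. Whether or not $r=s$, the matrix $\xi_s\xi_r^*-p^{-1}\ind{r=s}\bI$ has conditional mean zero given $(Z_u\colon u\ne s)$. In the term indexed by $(t,k)$, one may therefore replace $\bG$ by $\bG-\bG_s$. Thus
\[
E=\frac\delta p\sum_{t,k}\mE\big[\xi_r^*\bQ_k(\bG-\bG_s)\bH\bP_k\xi_s\big]
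-\frac\delta{p^2}\sum_{t,k}\ind{r=s}\mE\big[\Tr\big(\bH\bP_k\bQ_k(\bG-\bG_s)\big)\big].
\]
By Lemma \ref{lem:delete}, the second part is $O(N\delta^2/p^2)=O(1/p)$. Applying \eqref{eq:resolvent} in the first part yields
\begin{equation}\label{eq:product}
E=-\frac{\delta^2}p\sum_{t,k}\;\sum_{(t',k')\in\cI_s}
\mE\big[(\xi_r^*\bQ_k\bG_s\bP_{k'}\xi_{s'})(\xi_{r'}^*\bQ_{k'}\bG\bH\bP_k\xi_s)\big]+O(1/p).
\end{equation}

{\em Step 2:} By Lemma \ref{lem:forms} and the Cauchy--Schwarz inequality, the expectation in \eqref{eq:product} equals
\[
\ind{s'=r,\;r'=s}\,\omega_{kk'}+O(\epsilon c_kc_{k'}),
\qquad\mbox{where }\ \omega_{kk'}=\tr(\bQ_k\bM\bP_{k'})\tr(\bQ_{k'}\bM\bH\bP_k).
\]
By \eqref{eq:weights}, the errors contribute at most $K\epsilon\,\delta^2p^{-1}\sum_{t,k}c_kw_s=O(\epsilon)$ to $E$.

For the main terms, fix $k,k'$ and let $d_k=\ell_k-m_k$. The conditions $s'=r$ and $r'=s$ imply $(t',k')\in\cI_s$, and they amount to
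\[
t-t'=m_k-\ell_{k'}=\ell_k-m_{k'} .
\]
There are no such pairs $(t,t')$ unless $d_k+d_{k'}=0$, in which case there are $\max\{N-|m_k-\ell_{k'}|,0\}$. This number, multiplied by $\delta^2/p$, is at most $2$ and tends to $1$. Since $|\omega_{kk'}|\le c_kc_{k'}/v^2$, dominated convergence gives
\begin{equation}\label{eq:paired}
E=-\sum_{k,k'}\ind{d_k+d_{k'}=0}\,\omega_{kk'}+o(1)
=-\frac1{2\pi}\int_0^{2\pi}\sum_{k,k'}e^{\ic(d_k+d_{k'})\theta}\omega_{kk'}\,d\theta+o(1).
\end{equation}

{\em Step 3:} For $k=(\ell,m,\sigma)$, one has $e^{\ic d_k\theta}=e^{\ic\ell\theta}e^{-\ic m\theta}e^{\ic(2\sigma-1)\tau\theta}$. Summation over $\ell$ turns $\bP_k$ into $\frac12\bA(\theta)$, summation over $m$ turns $\bQ_k$ into $\bA(\theta)^*$, and summation over $\sigma$ produces the factor $2\cos(\tau\theta)$. The same holds for $k'$. The integrand in \eqref{eq:paired} is therefore
\[
\cos^2(\tau\theta)\tr\big(\bA(\theta)^*\bM\bA(\theta)\big)\tr\big(\bA(\theta)^*\bM\bH\bA(\theta)\big)
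=\cos^2(\tau\theta)\tr\big(\bPsi(\theta)\bM\big)\tr\big(\bH\bPsi(\theta)\bM\big),
\]
and its average over $\theta$ is $\tr(\bH\bW\bM)$.
\end{proof}

\subsection{Existence and uniqueness of the limit}
\label{sec:limit}

Conditions {\bf C1} and {\bf C2} are now brought in. Write $\bG(z)$ and $\bM(z)$ when $z$ varies, and define
\[
\bGam(\ba)=\bU\diag\big(\cR_\tau(\ba,\bal_j)\big)_{j=1}^p\bU^*,\qquad
\beta_p(z,\ba)=\tr\big(\bGam(\ba)\bM(z)\big),\qquad s_p(z)=\tr\bM(z).
\]
As $\bGam(\ba)$ is nonnegative definite, the spectral theorem shows that $\beta_p(\cdot,\ba)$ is the Stieltjes transform of a measure of mass $\tr\bGam(\ba)\le L^4$. In particular, $|\beta_p|\le L^4/v$ and $|z+\beta_p|\ge v$. By {\bf C1}, $\bPsi(\theta)=\bU\diag(\psi(\bal_j,\theta))\bU^*$, so that \eqref{eq:kernel} gives
\[
\bW=\bU\diag\big(\beta_p(z,\bal_j)\big)_{j=1}^p\bU^*,\qquad\|(z\bI+\bW)^{-1}\|\le1/v .
\]
For a bounded measurable function $h$ on $\mR^{m_0}$ with $\Im(h)\ge0$, let
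\[
(Th)(\ba)=-\int\frac{\cR_\tau(\ba,\bb)\,d\FA(\bb)}{z+h(\bb)},
\]
and define $T_p$ in the same way with $\FA_p$ in place of $\FA$. Lemma \ref{lem:equation}, applied to the uniformly bounded matrices $\bH=(z\bI+\bW)^{-1}$ and $\bH=\bGam(\ba)(z\bI+\bW)^{-1}$, states that
\begin{equation}\label{eq:approx}
s_p(z)+\int\frac{d\FA_p(\bb)}{z+\beta_p(z,\bb)}\to0
\qquad\mbox{and}\qquad
\|\beta_p(z,\cdot)-T_p\beta_p(z,\cdot)\|_\infty\to0 .
\end{equation}

{\em Step 1: Convergence for $v>L^2$.} The function $Th$ is continuous, is bounded by $L^4/v$ and has nonnegative imaginary part. Moreover,
\begin{equation}\label{eq:contraction}
\|Th-Th'\|_\infty\le\frac{L^4}{v^2}\sup_{\supp(\FA)}|h-h'|,
\end{equation}
and the analogous bound holds for $T_p$. If $v>L^2$, then $T$ is a contraction on the complete space of bounded continuous functions with nonnegative imaginary part. Let $h_z$ be its fixed point. The triangle inequality gives
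\[
\Big(1-\frac{L^4}{v^2}\Big)\|\beta_p(z,\cdot)-h_z\|_\infty\le\|\beta_p(z,\cdot)-T_p\beta_p(z,\cdot)\|_\infty+\|T_ph_z-Th_z\|_\infty .
\]
The first term on the right tends to zero by \eqref{eq:approx}. By \eqref{eq:kernel}, the second is at most
\[
\frac{L^2}{2\pi}\int_0^{2\pi}\bigg|\int\frac{\psi(\bb,\theta)}{z+h_z(\bb)}\,d(\FA_p-\FA)(\bb)\bigg|\,d\theta,
\]
which tends to zero by {\bf C2} and bounded convergence. Hence $\beta_p(z,\cdot)\to h_z$ uniformly. It then follows from \eqref{eq:approx} and {\bf C2} that $s_p(z)\to-\int(z+h_z)^{-1}d\FA$.

{\em Step 2: Extension to $\mC^+$.} By Step 1 and Lemma \ref{lem:stieltjes}, the limits $\beta_\tau(z,\ba)=\lim\beta_p(z,\ba)$ and $s_\tau(z)=\lim s_p(z)$ exist for all $z\in\mC^+$ and are Stieltjes transforms of finite measures. The function $\beta_\tau$ is measurable in $\ba$ and satisfies $|\beta_\tau|\le L^4/v$ and $|z+\beta_\tau|\ge v$. Both sides of \eqref{eq:s} and \eqref{eq:beta} are therefore analytic on $\mC^+$. They agree for $v>L^2$, hence everywhere. Putting $z=\ic v$ in these equations and letting $v\to\infty$ gives
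\[
-\ic v\,s_\tau(\ic v)\to1,\qquad-\ic v\,\beta_\tau(\ic v,\ba)\to\int\cR_\tau(\ba,\bb)\,d\FA(\bb).
\]
Thus $s_\tau$ is the transform of a probability distribution $F_\tau$, and $\beta_\tau(\cdot,\ba)$ is the transform of a measure with the asserted mass.

{\em Step 3: Uniqueness.} Any other solution of \eqref{eq:beta} of the stated kind has nonnegative imaginary part on $\supp(\FA)$, so the equation bounds it by $L^4/v$. By \eqref{eq:contraction}, it coincides with $\beta_\tau$ when $v>L^2$. By analyticity, the two coincide on $\mC^+\times\supp(\FA)$, and \eqref{eq:beta} determines their values at all other $\ba$.

{\em Step 4: Almost sure convergence.} The Stieltjes transform of $\hat F_\tau$ is $\tr\bG(z)$. By Lemma \ref{lem:conc} and Step 2, with probability one it converges to $s_\tau(z)$ at all $z\in\mC^+$ with rational real and imaginary parts. By Lemma \ref{lem:stieltjes}, $\hat F_\tau$ then converges vaguely to $F_\tau$. As $F_\tau$ is a probability distribution, the convergence is weak. This completes the proof of Theorem \ref{thm:main}. \qed

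\appendix

\section{Technical lemmas}

\begin{lemma}\label{lem:quad}
Under Assumption \ref{assu:Z}, for all integers $r,s$ and every nonrandom $p\times p$ matrix $\bD$,
\[
\big\|\xi_r^*\bD\xi_s-\ind{r=s}\tr\bD\big\|_{L^2}\le(2+\sqrt{\mu_4})\,\|\bD\|/\sqrt p .
\]
\end{lemma}

\begin{proof}
Write $Z_r^*\bD Z_s-\ind{r=s}\Tr\bD=\sum_{i,j}D_{ij}(\bar Z_{ir}Z_{js}-\mE[\bar Z_{ir}Z_{js}])$ and split the sum according to $i<j$, $i>j$ and $i=j$. Within each part the summands are orthogonal in $L^2$. Their second moments are $|D_{ij}|^2$ in the first two parts and at most $\mu_4|D_{ii}|^2$ in the third. Since $\sum_{i,j}|D_{ij}|^2\le p\|\bD\|^2$, division by $p$ gives the bound.
\end{proof}

\begin{lemma}[\citealp{Azuma}]\label{lem:azuma}
If $Y_1,Y_2,\ldots$ are complex martingale differences with $|Y_i|\le\kappa_i$ for constants with $\sum_i\kappa_i^2\le V$, then $\mP(|\sum_iY_i|>x)\le4\exp(-x^2/(4V))$ for all $x>0$.
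\end{lemma}

This is the usual inequality, applied to the real and imaginary parts of the partial sums, followed by a passage to the limit.

\begin{lemma}\label{lem:stieltjes}
Let $\mu_p$ be measures on $\mR$ with uniformly bounded masses, whose Stieltjes transforms converge on a set with an accumulation point in $\mC^+$. Then $\mu_p$ converges vaguely to a finite measure $\mu$, and $s_{\mu_p}\to s_\mu$ on all of $\mC^+$. Moreover, $\mu(\mR)=\lim_{v\to\infty}-\ic v\,s_\mu(\ic v)$.
\end{lemma}

\begin{proof}
By Helly's theorem, every subsequence has a vaguely convergent subsequence. Along it the transforms converge on $\mC^+$, because $\lambda\mapsto(\lambda-z)^{-1}$ vanishes at infinity. By the identity theorem, all subsequential limits have the same transform, so they are equal by the inversion formula. The last claim follows from dominated convergence.
\end{proof}

\section{Proof of Corollary \ref{cor:approx}}
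\label{app:cor}

After enlarging the $\bar a_\ell$, it may be assumed that $\|\bB_\ell\|\le\bar a_\ell$. Lemmas \ref{lem:delete}--\ref{lem:equation} then hold for the process with coefficients $\bB_\ell$, with $\bPsi$ replaced by the matrix $\bPsi^B$ formed from these coefficients. By dominated convergence,
\[
\sup_\theta\frac1p\|\bPsi^B(\theta)-\bPsi(\theta)\|_*\le2L\sum_{\ell=0}^\infty\frac1p\|\bB_\ell-\bA_\ell\|_*\to0 .
\]
Replacing $\bPsi^B$ by $\bPsi$ therefore changes the bounded quantities $\tr(\bPsi^B(\theta)\bM)$ and $\tr(\bH\bPsi^B(\theta)\bM)$ by $o(1)$, uniformly in $\theta$ and $\|\bH\|\le1$. So the expected resolvent $\bM$ of the new process satisfies \eqref{eq:matrix} with $\bW$ formed from $\bPsi$. Section \ref{sec:limit} uses the process only through \eqref{eq:matrix} and Lemma \ref{lem:conc}, and it applies without change. \qed

\end{document}
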